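# Risk-averse mean field games over long horizons: sharp exploitability bounds and an anti-folk theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long an $N$-player game can last before its equilibria escape the mean field approximation. States and actions are finite. Transition probabilities are bounded below and depend weakly on the population. Players use a nested risk measure whose first-order risk aversion $w\ge0$ is smaller than the mixing margin of the dynamics. Their policies are heterogeneous, arbitrarily discontinuous functions of their own state and of the history of the empirical distribution. For the effective horizon $H$, put
$$\Delta=\sqrt{\frac{\log(1+w^2H)}{w^2N}},\qquad \Delta=\sqrt{H/N}\ \text{ if } w=0 .$$
When $\Delta$ is small, every $N$-player scenario is within $O(N^{-1/2})$ of a mean field scenario with common noise and lump-sum charges of average size $O(\Delta)$. The two have the same stepwise exploitabilities per period, up to $O(\Delta)$. Exact equilibria of undiscounted two-state games show that this order is optimal jointly in $N$, $H$ and $w$. Thus the approximation is valid for $H=o(N)$ under risk neutrality, and for $H=e^{o(N)}$ under any fixed admissible $w>0$. For monotone games with population-independent transitions, a strict mean field equilibrium and sufficiently small $w>0$, we obtain an anti-folk theorem over these horizons.

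## 1. Introduction

Mean field games (MFGs) were introduced in [11, 15] to approximate $N$-player games ($N$pGs). The harder half of their justification is to show that they overlook no equilibrium in which players react to one another. On a fixed horizon, this was achieved through the master equation in [4], and through weak equilibria with random flows in [14]. Non-asymptotic results for regular policies appear in [12].

Cheng and Jaimungal [6] posed this question for players who use the nested risk measures of [17]; see also [3]. They introduced the stepwise exploitability and showed that an MFG captures every $N$-player scenario in which it is small. Their policies must share a modulus of continuity in the empirical distribution, and their error bound compounds at every period. Their no-one-get-it game shows how a discontinuous threat can sustain an equilibrium that the MFG misses.

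Noise weakens such threats, but a long horizon restores them. This is the content of the folk theorem [8], and it causes mean field limits to fail [5, 7]. For risk-neutral repeated games, the trade-off between noise, patience and population size has been studied in [9, 10, 16, 18, 20, 21].

In the approximation theory of MFGs, risk aversion has been treated as an additional difficulty. We show that it can be the reason why the approximation holds. To discipline one player among $N$ on the basis of aggregate data, her continuation value must fluctuate strongly. She pays a premium for each fluctuation, and the total premium cannot exceed the range of her costs.

Our contributions, under Assumptions 3.1 and 3.2, are as follows.

1. Theorem 5.1 compares $N$-player and mean field exploitabilities, player by player, with error $O(\Delta)$. Policies may be discontinuous and may use the whole history of the empirical distribution. Finite and discounted infinite horizons are both covered. The mean field scenario has common noise and small charges that do not depend on the player's state or action.

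2. Theorem 5.2 removes the common noise and the charges in monotone games with population-independent transitions. If the mean field equilibrium is strict and $w$ is small, every Nash equilibrium follows it in all but a fraction $O(\Delta)$ of decisions. Appendix A applies this to a game in which risk-neutral players can collude at horizons polynomial in $N$.

3. Theorem 6.1 constructs exact equilibria that every nearby mean field scenario misses by order $\min\{1,\Delta\}$. It covers all $N\ge2$, all undiscounted horizons $H\ge32$, and all admissible risk measures with $w\le1/2$.

Section 2 explains the formula for $\Delta$. Sections 3 and 4 introduce the model and the exploitabilities. The results are stated in Sections 5 and 6 and proved in Section 7. Appendix A contains the example, and Appendix B the estimates on product measures.

## 2. Heuristics on the role of risk aversion

### 2.1. Derivation

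Suppose a player's continuation cost jumps by $\Lambda$ when the next empirical distribution falls in a set of probability $q\le1/2$. Her action changes that probability by at most about $q\sqrt{\log(1/q)/N}$. Her incentive is therefore of order
$$\Lambda q\sqrt{\log(1/q)/N}.$$

Continuation costs lie in $[0,H]$. Over $H$ periods, their variances can add up to about $H^2$ and their risk premia to about $H$. If the incentive is to operate in a typical period, then
$$\Lambda^2q\lesssim H,\qquad w\Lambda q\lesssim1 .$$
When $w^2H\le1$, only the first constraint binds, and the largest incentive is $\sqrt{H/N}$. Otherwise the best choice is $q\approx1/(w^2H)$. In both cases the result is $\Delta$.

### 2.2. Comments on related results

The first constraint is the variance decomposition of Sugaya and Wolitzky [20, 21]. For risk-neutral repeated games, the scale $\sqrt{H/N}$ is essentially theirs. They also use tail tests to show that strongly symmetric cooperation needs far more patience [21]. The bound $N^{-1/2}$ on average influence goes back to [2, 9].

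The new ingredient is the second constraint, which applies to asymmetric equilibria as well. Kochov and Song [13] prove an anti-folk theorem for recursive utility by a different mechanism, based on preferences over intertemporal correlation.

The stepwise exploitability and the construction of a mean field counterpart are adapted from [6]. Our results do not contain those of [6], which allow Polish spaces and degenerate transitions and produce deterministic flows.

### 2.3. Technical concerns

In a dynamic game with heterogeneous policies, a player's value depends on which opponent occupies which state. We hide a change in her state by making a compensating change in the state of a random opponent (Lemma B.3).

Errors in a nonlinear Bellman equation also cannot simply be summed under the law of the game. We split each error into a part that depends on the player's state, which mixing contracts, and a part that does not. The second part becomes the charge.

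## 3. Setup and preliminaries

### 3.1. Preliminary notations

The state space $\mathbb X$ and the action space $\mathbb A$ are finite, with $|\mathbb X|\ge2$, and $N\ge2$. We write $\|\cdot\|$ for half the $\ell^1$ norm, $\psi\cdot f$ for the integral of $f$ against $\psi$, and $\bar\delta_{\mathbf x}$ for the empirical measure of $\mathbf x\in\mathbb X^N$. Put $\operatorname{osc}f=\max f-\min f$. We call $f$ *centered* if $\max f+\min f=0$.

The horizon $T\le\infty$ and the discount factor $\beta\in(0,1]$ satisfy $H:=\sum_{t=1}^T\beta^{t-1}<\infty$. For a process $Z$, let
$$\langle Z\rangle:=H^{-1}\sum_{t=1}^T\beta^{t-1}\,\mathbb EZ_t .$$

The Wasserstein distance between the laws of two real random variables is
$$\mathsf d(Z,Z')=\int_{\mathbb R}|\mathbb P(Z>s)-\mathbb P(Z'>s)|\,ds .$$
It is the minimum of $\mathbb E|Z-Z'|$ over couplings, and it is jointly convex under mixtures.

### 3.2. Controlled dynamics of the $N$pG

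The data are costs $C_t(x,\xi,a)$ and transition laws $P_t(x,\xi,a)\in\mathcal P(\mathbb X)$, where $\xi\in\mathcal P(\mathbb X)$. The initial states $x_1^1,\dots,x_1^N$ are deterministic. Put
$$\mu_t=\bar\delta_{\mathbf X_t},\qquad h_t=(\mu_1,\dots,\mu_t),\qquad \mathcal F_t=\sigma(\mathbf X_1,\dots,\mathbf X_t),\qquad \mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t].$$

An *$N$-player scenario* is a family of policies $\pi_t^n(a\mid x,h)$, defined for every $x\in\mathbb X$ and every sequence $h$ of $t$ empirical measures. No regularity is imposed. Given $\mathcal F_t$, independently over $n$,
$$A_t^n\sim\pi_t^n(\cdot\mid X_t^n,h_t),\qquad X_{t+1}^n\sim P_t(X_t^n,\mu_t,A_t^n).$$
We write $\psi_t^N$ for the empirical measure of the pairs $(X_t^n,A_t^n)$. With $\xi$ the last entry of $h$, put
$$M_t^n(\cdot\mid x,h)=\sum_a\pi_t^n(a\mid x,h)P_t(x,\xi,a).$$

### 3.3. Mean field scenarios

A *mean field scenario* has a filtration $(\mathcal F_t)$ of finite $\sigma$-algebras, called the common noise, with $\mathcal F_1$ trivial. Its continuum of players is divided into $N$ classes of equal mass. Class $n$ uses an $\mathcal F_t$-measurable action kernel $\bar\pi_t^n$. It also pays an $\mathcal F_t$-measurable real *charge* $b_t^n$, bounded uniformly in $t$.

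The flows are defined by $\bar\xi_1^n=\delta_{x_1^n}$ and
$$\bar\psi_t^n(x,a)=\bar\xi_t^n(x)\bar\pi_t^n(a\mid x),\qquad \bar\xi_{t+1}^n=\sum_{x,a}\bar\psi_t^n(x,a)P_t(x,\bar\xi_t,a),$$
where $\bar\xi_t$ and $\bar\psi_t$ denote the averages over $n$.

The *counterpart* of an $N$-player scenario uses the filtration of the game and the kernels $\bar\pi_t^n=\pi_t^n(\cdot\mid\cdot,h_t)$. Its charges will be chosen later. They do not affect the flows.

### 3.4. Technical assumptions

The one-step risk measure is $\rho(Z)=\mathbb EZ+D(Z)$, defined for random variables with finitely many values.

**Assumption 3.1.** The premium $D$ depends only on the law of its argument, $D(0)=0$, and $D(Z+c)=D(Z)$ for constants $c$. For some $w\in[0,1)$ and $\kappa\in(0,1]$,
$$|D(Z)-D(Z')|\le w\,\mathbb E|Z-Z'|,\qquad D(Z)\ge\kappa w\,\mathbb E|Z-\mathbb EZ| .$$

The lower bound expresses first-order risk aversion, in the terminology of [19]. The case $w=0$ is risk neutrality. The first inequality gives
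$$|\rho(Z)-\rho(Z')|\le(1+w)\,\mathsf d(Z,Z'),\qquad \rho(Z)-\rho(Z')\ge(1-w)\,\mathbb E(Z-Z')\quad\text{if }Z\ge Z'. \tag{3.1}$$

For example, let $\operatorname{AVaR}_\tau(Z)=\max\{\mathbb E\zeta Z:0\le\zeta\le1/\tau,\ \mathbb E\zeta=1\}$. For $0\le s<\tau<1$, the mixture $(1-s)\mathbb E+s\operatorname{AVaR}_\tau$ satisfies the assumption with $w=s/\tau$ and $\kappa=\tau(1-\tau)/2$. The first inequality follows from $|\zeta-1|\le1/\tau$. For the second, take $\zeta=1+(1-\tau)(\mathbf 1_{\{Z>\mathbb EZ\}}-\mathbb P(Z>\mathbb EZ))$.

**Assumption 3.2.** There are $p,\gamma>0$ and $\theta,\lambda,L\ge0$ such that, for all arguments:

(i) $0\le C_t\le1$, and $P_t(x,\xi,a)$ gives mass at least $p$ to every state;

(ii) $\|P_t(x,\xi,a)-P_t(x',\xi,a')\|\le\theta$;

(iii) $C_t$ is $L$-Lipschitz and $P_t$ is $\lambda$-Lipschitz in $\xi$;

(iv) $\theta+\max\{w,\lambda\}\le1-\gamma$.

Condition (i) implies (ii) with $\theta=1-|\mathbb X|p$. Condition (iv) asks that risk aversion and the feedback through the transitions both be smaller than the mixing margin $1-\theta$.

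### 3.5. Error terms

Throughout, $K$ denotes a constant that depends only on $|\mathbb X|,|\mathbb A|,p,\gamma,L,\kappa$ and may change from line to line. We set
$$\Delta:=\sqrt{\frac{\log(1+w^2H)}{w^2N}},\qquad \sigma:=\frac1{2p\sqrt{N-1}},$$
with $\Delta=\sqrt{H/N}$ when $w=0$. Since $\Delta$ decreases in $w$,
$$\log(1+H)\le N\Delta^2,\qquad N^{-1/2}\le\sigma\le K\Delta. \tag{3.2}$$

## 4. Exploitabilities in $N$pGs and MFGs

When $T<\infty$, all backward recursions start from zero at time $T+1$. When $T=\infty$, we take their unique bounded solutions. These exist because $\beta<1$ and $\rho$ is monotone and commutes with constants.

### 4.1. Exploitabilities in $N$pGs

Fix player $n$. Write a state vector as $(y,u)$, where $y$ is her state and $u=(u_m)_{m\ne n}$. With $\xi$ the last entry of $h$, define
$$Q_t^n(y,u,h,a)=C_t(y,\xi,a)+\beta\rho\Big(V_{t+1}^n\big(Y,U,(h,\bar\delta_{Y,U})\big)\Big),\qquad V_t^n=\min_aQ_t^n .$$
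Here $Y\sim P_t(y,\xi,a)$ and the variables $U_m\sim M_t^m(\cdot\mid u_m,h)$ are independent. We do not require $\xi=\bar\delta_{y,u}$. Note that $0\le V_t^n\le H$.

The player averages over her own randomization and applies $\rho$ to all other uncertainty. By dynamic programming, $V^n$ is her optimal score even if she may use the past states of all players.

Her actual score $S^n$ solves the same recursion, with the minimum replaced by the average under $\pi^n$. The scenario is a *Nash equilibrium* if $S_1^n=V_1^n$ at the initial state for every $n$. Her *stepwise exploitability per period* is
$$R^n:=\big\langle g_t^n(\mathbf X_t,h_t)\big\rangle,\qquad g_t^n(y,u,h):=\sum_a\pi_t^n(a\mid y,h)Q_t^n(y,u,h,a)-V_t^n(y,u,h).$$
This is the total exploitability of [6], with time weights $\beta^{t-1}/H$.

**Proposition 4.1.** *Under Assumptions 3.1 and 3.2, a scenario is a Nash equilibrium if and only if $R^n=0$ for all $n$. If $w=0$, then $HR^n=S_1^n-V_1^n$.*

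### 4.2. Exploitabilities in mean field games

For an $\mathcal F_{t+1}$-measurable random function $f$ on $\mathbb X$ and an $\mathcal F_t$-measurable $\xi$, put
$$G_t^\xi f(x,a)=C_t(x,\xi,a)+\beta\rho\big(f(Y)\mid\mathcal F_t\big).$$
Given $\mathcal F_t$, the variable $Y$ has law $P_t(x,\xi,a)$ and is independent of $\mathcal F_{t+1}$. A representative player thus has no influence on the common noise. Define
$$W_t^n(x)=b_t^n+\min_aG_t^{\bar\xi_t}W_{t+1}^n(x,a),$$
$$\Gamma_t^n(x,a)=G_t^{\bar\xi_t}W_{t+1}^n(x,a)-\min_{a'}G_t^{\bar\xi_t}W_{t+1}^n(x,a').$$
The exploitability of class $n$ is $\bar R^n:=\langle\bar\psi^n\cdot\Gamma^n\rangle$.

Let $W^0$ and $\Gamma^0$ be the same objects with $\rho=\mathbb E$ and no charges. They do not depend on the class. Then $\bar R_0^n:=\langle\bar\psi^n\cdot\Gamma^0\rangle$ is the usual risk-neutral exploitability of class $n$, divided by $H$.

## 5. Approximation capability of mean field games

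**Theorem 5.1.** *Suppose Assumptions 3.1 and 3.2. There is $\delta>0$, depending on the same parameters as $K$, with the following property. If $\Delta\le\delta$, then the counterpart of any $N$-player scenario satisfies*
$$\sup_t\mathbb E\|\psi_t^N-\bar\psi_t\|\le KN^{-1/2}. \tag{5.1}$$
*Its charges can be chosen so that, for every $n$,*
$$\langle|b^n|\rangle\le K\Delta,\qquad |\bar R^n-R^n|\le K\Delta . \tag{5.2}$$
*Moreover,*
$$|\bar R_0^n-R^n|\le K(\Delta+w). \tag{5.3}$$

When $w=0$, the charges do not affect $\bar R^n$. When $w>0$, they act as a background risk, and we do not know whether (5.2) holds without them.

Estimate (5.3) involves no charges. Suppose $\log(1+H)=o(N)$, and take $w=(\log(1+H)/N)^{1/4}$ with $\kappa$ fixed. Then its right-hand side tends to zero. A vanishing amount of risk aversion therefore makes the classical risk-neutral MFG with common noise valid over all subexponential horizons.

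For the next result, let $P_t$ be independent of $\xi$. Assume the Lasry–Lions monotonicity condition: for some $\alpha\in[0,1]$, all $t$, and all $\psi,\psi'\in\mathcal P(\mathbb X\times\mathbb A)$ with state marginals $\xi,\xi'$,
$$(\psi-\psi')\cdot\big(C_t(\cdot,\xi,\cdot)-C_t(\cdot,\xi',\cdot)\big)\ge\alpha\|\xi-\xi'\|^2. \tag{5.4}$$

Let $\psi^*$ be a deterministic risk-neutral mean field equilibrium, with marginals $\xi^*$ and $\xi_1^*=\mu_1$. This means that $\psi_t^*\cdot\Gamma_t^*=0$ for all $t$, where $\Gamma^*$ is $\Gamma^0$ computed along $\xi^*$. For $\eta\in(0,1]$, call $\psi^*$ *$\eta$-strict* if, for all $t$ and $x$, we have $\Gamma_t^*(x,a)\ge\eta$ for every action except one, denoted $a_t^*(x)$.

**Theorem 5.2.** *Under the hypotheses of Theorem 5.1, suppose that $P_t$ is independent of $\xi$, that (5.4) holds, and that $\psi^*$ is as above. For any $N$-player scenario, put $R=\frac1N\sum_nR^n$.*

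*(a) We have $\alpha\langle\|\mu-\xi^*\|^2\rangle\le K(R+\Delta+w)$.*

*(b) If $\psi^*$ is $\eta$-strict and $w\le\eta\gamma^3/4$, then*
$$\langle\|\psi^N-\psi^*\|\rangle\le K(R+\Delta)/\eta .$$
*In particular, the same bound holds for the expected discounted fraction of decisions with $A_t^n\ne a_t^*(X_t^n)$.*

## 6. Sharpness of the error term

**Theorem 6.1.** *There is an absolute constant $c>0$ with the following property. Let $N\ge2$, $\beta=1$ and $32\le T<\infty$, and let $\rho$ satisfy Assumption 3.1 with $w\le1/2$. There is a game with $\mathbb X=\mathbb A=\{0,1\}$ that satisfies Assumption 3.2 with*
$$p=\theta=\tfrac13,\qquad \lambda=0,\qquad L=1,\qquad\gamma=\tfrac16,$$
*and that has a Nash equilibrium with the following property. Every mean field scenario coupled with it so that $\langle\|\psi^N-\bar\psi\|\rangle\le1/2$ satisfies*
$$\frac1N\sum_n\bar R^n\ge\frac c4\min\{1,\Delta\},$$
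*whatever its common noise and charges.*

Hence, for these constants and fixed $\kappa$, the worst-case error over undiscounted games tends to zero exactly when $\Delta\to0$.

## 7. Proofs

We use the following notation, together with the lemmas of Appendix B. For $q\in[0,1]$ and $\bar q=\min\{q,1-q\}$, put
$$I(q)=\bar q\sqrt{2\log(1/\bar q)},\qquad J(Z)=\int_{\mathbb R}I\big(\mathbb P(Z>s)\big)\,ds,$$
with $I(0)=I(1)=0$.

When player $n$ is fixed, $U_t=(X_t^m)_{m\ne n}$. The vector $u^{m\to z}$ is $u$ with its $m$th coordinate replaced by $z$, and
$$\partial\varphi(u)=\frac1{N-1}\sum_{m\ne n}\sum_z|\varphi(u^{m\to z})-\varphi(u)| .$$
If $\varphi$ also depends on a history or a measure, that argument is held fixed. If it has further arguments in $\mathbb X$ or $\mathbb A$, we sum $\partial\varphi$ over them.

### 7.1. Basic properties of the score operators

*Proof of Proposition 4.1.* Let $d_t=(S_t^n-V_t^n)(\mathbf X_t,h_t)\ge0$ and $g_t=g_t^n(\mathbf X_t,h_t)$. By (3.1) and monotonicity,
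$$g_t+\beta(1-w)\mathbb E_td_{t+1}\le d_t\le g_t+\beta\|d_{t+1}\|_\infty .$$
Thus $d_1=0$ if and only if all $g_t$ vanish almost surely. When $w=0$, the first inequality is an equality, and we sum it over $t$. ∎

**Lemma 7.1.** *In any mean field scenario, the following hold.*

*(a) $\operatorname{osc}W_t^n\le1/\gamma$, $\ 0\le\Gamma_t^n\le1/\gamma$, and $|\Gamma_t^n-\Gamma_t^0|\le w/\gamma^2$.*

*(b) $\max|G_t^\xi W_{t+1}^n-G_t^{\xi'}W_{t+1}^n|\le K\|\xi-\xi'\|$.*

*(c) If $f-f'$ is centered and $e=\operatorname{osc}(f-f')$, then*
$$\operatorname{osc}(G_t^\xi f-G_t^\xi f')\le\beta(1-\gamma)\mathbb E_te,\qquad \max|G_t^\xi f-G_t^\xi f'|\le\beta\,\mathbb E_te .$$

*Proof.* Couple the next states from $(x,a)$ and $(x',a')$, independently of the common noise, so that they differ with probability at most $\theta$. Since $(1+w)\theta\le1-\gamma$, (3.1) gives
$$\operatorname{osc}G_t^\xi f\le1+(1-\gamma)\|\operatorname{osc}f\|_\infty. \tag{7.1}$$
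This yields the first two bounds in (a). The same coupling for $\xi$ and $\xi'$ gives (b).

The difference between $G_t^{\bar\xi_t}W_{t+1}^n$ and its risk-neutral analogue is
$$\beta P_t(x,\bar\xi_t,a)\cdot\mathbb E_t(W_{t+1}^n-W_{t+1}^0)+\beta D\big(W_{t+1}^n(Y)\mid\mathcal F_t\big).$$
Let $s$ be the supremum of its oscillation over times and outcomes. Then $s$ bounds both $\operatorname{osc}(W_t^n-W_t^0)$ and $|\Gamma_t^n-\Gamma_t^0|$. By the coupling, the second term has oscillation at most $w/\gamma$. Hence $s\le\theta s+w/\gamma$, which completes (a).

In (c), we have $|f-f'|\le e/2$. So $G_t^\xi f-G_t^\xi f'$ differs from $\beta P_t(x,\xi,a)\cdot\mathbb E_t(f-f')$ by at most $\beta w\,\mathbb E_te/2$. This linear term has oscillation at most $\beta\theta\,\mathbb E_te$ and modulus at most $\beta\,\mathbb E_te/2$. ∎

### 7.2. Empirical measures in the $N$pG

Define $\hat\xi_1^n=\delta_{x_1^n}$ and $\hat\xi_{t+1}^n=\sum_x\hat\xi_t^n(x)M_t^n(\cdot\mid x,h_t)$. Thus $\hat\xi_t^n$ is a function of $h_t$.

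**Lemma 7.2.** *For every $n$ and $t$, and every function $\varphi(y,u,h)$ with $|\varphi|\le B$,*
$$\Big|\mathbb E\big[\varphi(X_t^n,U_t,h_t)-\hat\xi_t^n\cdot\varphi(\cdot,U_t,h_t)\big]\Big|\le K\big(\sigma B+\mathbb E\,\partial\varphi(U_t,h_t)\big).$$

*Proof.* Let $\hat X$ start at $x_1^n$ and move according to $M_s^n(\cdot\mid\hat X_s,h_s)$, using independent randomness. It does not enter the empirical measure. Given the whole game, $\hat X_t$ has law $\hat\xi_t^n$.

Consider a function $\chi(y,z,u,h)$ at time $s+1$ that is antisymmetric in $(y,z)$ and bounded by $B'$. Fix a state $o$, and define at time $s$
$$\chi'(x,\hat x,u,h)=\sum_{y,z}M_s^n(y\mid x,h)M_s^n(z\mid\hat x,h)\,\mathbb E\chi\big(y,z,U,(h,\bar\delta_{o,U})\big),$$
where the $U_m\sim M_s^m(\cdot\mid u_m,h)$ are independent.

The function $\chi'$ is again antisymmetric. The terms with $y=z$ vanish and have total weight at least $p$, so $|\chi'|\le(1-p)B'$. Lemma B.2(b) gives $\partial\chi'\le K\sigma B'$.

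Replacing $\bar\delta_{o,U}$ by $\bar\delta_{y,U}$ in this definition gives the true one-step conditional expectation of $\chi$. Apply Lemma B.3 to each term. As $M_s^n(\cdot\mid X_s^n,h_s)$ is the conditional law of $X_{s+1}^n$, we obtain
$$\big|\mathbb E\chi(X_{s+1}^n,\hat X_{s+1},U_{s+1},h_{s+1})-\mathbb E\chi'(X_s^n,\hat X_s,U_s,h_s)\big|\le K\big(\sigma B'+\mathbb E\,\partial\chi(U_{s+1},h_{s+1})\big).$$

Start at time $t$ with $\chi=\varphi(y,u,h)-\varphi(z,u,h)$, and iterate backward. After the first step, the errors are bounded by a geometric series with sum $K\sigma B$. At time $1$ the expectation is zero, because $X_1^n=\hat X_1$. ∎

*Proof of (5.1).* Fix $t,x,a$, and put
$$\Theta=\frac1N\sum_n\big(\mathbf 1_{\{X_t^n=x\}}-\hat\xi_t^n(x)\big)\pi_t^n(a\mid x,h_t).$$
Let $\Theta^{-n}$ be this expression with its $n$th term deleted. It is a function of $(U_t,h_t)$. Let $k(r)$ be $\sqrt Nr$ truncated to $[-1,1]$. Then
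$$|\Theta|\le\Theta\,k(\Theta)+N^{-1/2},\qquad |k(\Theta)-k(\Theta^{-n})|\le N^{-1/2}.$$

Apply Lemma 7.2 to $\varphi=\mathbf 1_{\{y=x\}}\pi_t^n(a\mid x,h)k(\Theta^{-n}(u,h))$, for which $\partial\varphi\le KN^{-1/2}$. Averaging over $n$ gives $\mathbb E|\Theta|\le K\sigma$. The actions are independent given $\mathcal F_t$, so sampling them adds an error of order $N^{-1/2}$. Therefore
$$\mathbb E\Big\|\psi_t^N-\frac1N\sum_n\hat\xi_t^n\otimes\bar\pi_t^n\Big\|\le K\sigma. \tag{7.2}$$

Let $z_t=\max_n\mathbb E\|\hat\xi_t^n-\bar\xi_t^n\|$, so that $z_1=0$. By Assumption 3.2 and (7.2),
$$z_{t+1}\le\theta z_t+\lambda\,\mathbb E\|\mu_t-\bar\xi_t\|\le(1-\gamma)z_t+K\sigma .$$
Hence
$$\sup_{t,n}\mathbb E\|\hat\xi_t^n-\bar\xi_t^n\|\le K\sigma. \tag{7.3}$$
Together, (7.2) and (7.3) prove (5.1). ∎

### 7.3. Fluctuations of continuation values

Fix $n$ and drop it from $V,Q,g,W,\Gamma,b$. With $J$ computed under the conditional law given $\mathcal F_t$, define
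$$j_t=\beta\sum_yJ\Big(V_{t+1}\big(y,U_{t+1},(h_t,\bar\delta_{y,U_{t+1}})\big)\Big).$$
If $T<\infty$, set $j_{T+1}=0$. Lemma B.2(b) bounds $\partial Q_t$, and hence also $\partial V_t$ and $\partial g_t$:
$$(\partial Q_t+\partial V_t+\partial g_t)(U_t,h_t)\le K\sigma j_t. \tag{7.4}$$

The next proposition is the only place where the lower bound on the premium is needed.

**Proposition 7.3.** *We have $\sigma\langle j\rangle\le K\Delta(1+R^n)$.*

*Proof.* Write $\nu_t=V_t(\mathbf X_t,h_t)$, and evaluate $C_t$ and $g_t$ along the game. Let $m_t$ and $D_t$ be the mean and the premium of $\nu_{t+1}$ given $\mathcal F_t$ and $A_t^n$. By definition,
$$\nu_t+g_t=\mathbb E_t[C_t+\beta m_t+\beta D_t]. \tag{7.5}$$
Summing with weights $\beta^{t-1}$ gives $\langle C+\beta D\rangle=\nu_1/H+R^n\le1+R^n$. Assumption 3.1 then yields
$$\kappa w\,\big\langle\beta|\nu_{t+1}-m_t|\big\rangle\le1+R^n. \tag{7.6}$$

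Next, since $\beta^2\le\beta$,
$$\beta\,\mathbb E(\nu_{t+1}-m_t)^2\le\big(\beta\,\mathbb E\nu_{t+1}^2-\mathbb E\nu_t^2\big)+\mathbb E\big[\nu_t^2-(\beta m_t)^2\big].$$
The weighted sum of the first bracket telescopes to $-\nu_1^2\le0$. By (7.5), the last term is at most
$$2\,\mathbb E[\nu_t(\nu_t-\beta m_t)]\le2H\,\mathbb E[C_t+\beta D_t].$$
Consequently,
$$\big\langle\beta(\nu_{t+1}-m_t)^2\big\rangle\le2H(1+R^n). \tag{7.7}$$

The $y$th law in the definition of $j_t$ is the law of $\nu_{t+1}$ given $\mathcal F_t$, $A_t^n$ and the event $\{X_{t+1}^n=y\}$. This event has conditional probability at least $p$. Apply Lemma B.1(b) with center $m_t$, and then Jensen's inequality. For every $r\ge0$,
$$\langle j\rangle\le Kr\big\langle\beta|\nu_{t+1}-m_t|\big\rangle+Ke^{-r^2/16}\big\langle\beta(\nu_{t+1}-m_t)^2\big\rangle^{1/2}.$$

If $w^2H\le1$, take $r=0$ and use (7.7) to get $\langle j\rangle\le K(1+R^n)\sqrt H$. Otherwise take $r^2=8\log(w^2H)$ and use (7.6) and (7.7) to get $\langle j\rangle\le K(1+R^n)(1+r)/w$. In both cases the bound is at most $K(1+R^n)\sqrt N\Delta$. ∎

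We now vary the player's state while keeping the public history unchanged. Put
$$v_t(y)=V_t(y,U_t,h_t),\qquad q_t(y,a)=Q_t(y,U_t,h_t,a).$$

**Proposition 7.4.** *If $\Delta^2\le p^2/32$, then*
$$\max|q_t-G_t^{\mu_t}v_{t+1}|\le K\sigma\big(1+j_t+\beta\,\mathbb E_tj_{t+1}\big).$$

*Proof.* Condition on $\mathcal F_t$. Write $U=U_{t+1}$ and $F_{y'}(u,\xi)=V_{t+1}(y',u,(h_t,\xi))$. The two quantities have the same running cost. They apply $\beta\rho$ to
$$F_Y(U,\bar\delta_{Y,U})\quad\text{and}\quad F_Y(U,\bar\delta_{X_{t+1}^n,U}),$$
respectively, where $Y\sim P_t(y,\mu_t,a)$, $X_{t+1}^n$ and $U$ are independent.

Condition on $Y$ and $X_{t+1}^n$, apply Lemma B.3, and average. By (3.1) and the convexity of $\mathsf d$, the difference is at most
$$K\Big(\sigma j_t+\beta\,\mathbb E_t\partial V_{t+1}(U_{t+1},h_{t+1})+\sigma He^{-1/(64\sigma^2)}\Big).$$
The second term is controlled by (7.4). For the third, (3.2) gives $\log H\le p^2N/32\le1/(64\sigma^2)$. ∎

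### 7.4. Proof of Theorem 5.1

Estimate (5.1) was proved above. Assume $\Delta^2\le p^2/32$, and keep $n$ fixed.

*Step 1: choice of the charges.* Construct $W$ backward. At each time, choose $b_t$ so that
$$W_t=b_t+\min_aG_t^{\bar\xi_t}W_{t+1}(\cdot,a)$$
makes $W_t-v_t$ centered. This $b_t$ is $\mathcal F_t$-measurable.

If $T=\infty$, start this recursion at a finite time $S$, from the state-independent function $W_S=(\max v_S+\min v_S)/2$. By (7.1), $\operatorname{osc}W_t\le1/\gamma$. Centering then bounds $W_t$ and $b_t$ uniformly in $t$ and $S$. Each $\mathcal F_t$ is finite and the recursion is continuous. A diagonal subsequence as $S\to\infty$ therefore gives a bounded solution.

*Step 2: comparison of the Bellman equations.* Put
$$e_t=\operatorname{osc}(W_t-v_t),\qquad \bar e_t=\operatorname{osc}\big(G_t^{\bar\xi_t}W_{t+1}-q_t\big).$$
Then $e_t\le\bar e_t$. Decompose
$$G_t^{\bar\xi_t}W_{t+1}-q_t=\big(G_t^{\bar\xi_t}W_{t+1}-G_t^{\mu_t}W_{t+1}\big)+\big(G_t^{\mu_t}W_{t+1}-G_t^{\mu_t}v_{t+1}\big)+\big(G_t^{\mu_t}v_{t+1}-q_t\big).$$
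Let $\varepsilon_t$ be the sum of the maximal moduli of the first and third brackets. Lemma 7.1(b), (5.1), and Propositions 7.3 and 7.4 give $\langle\varepsilon\rangle\le K\Delta(1+R^n)$.

Centering gives $|b_t|\le\max|G_t^{\bar\xi_t}W_{t+1}-q_t|$. Applying Lemma 7.1(c) to the middle bracket, we get
$$\bar e_t\le2\varepsilon_t+\beta(1-\gamma)\mathbb E_te_{t+1},\qquad |b_t|\le\varepsilon_t+\beta\,\mathbb E_te_{t+1}.$$
Since $\langle\beta e_{t+1}\rangle\le\langle e\rangle\le\langle\bar e\rangle<\infty$, it follows that
$$\langle\bar e\rangle+\langle|b|\rangle\le K\Delta(1+R^n). \tag{7.8}$$

*Step 3: comparison of the exploitabilities.* Let $\bar g_t(y)=\sum_a\bar\pi_t^n(a\mid y)\Gamma_t(y,a)$. Then $\bar R^n=\langle\bar\xi^n\cdot\bar g\rangle$ and $0\le\bar g_t\le1/\gamma$. For all $y$,
$$|g_t(y,U_t,h_t)-\bar g_t(y)|\le\bar e_t .$$
The truncation $\varphi_t=\min\{g_t,1/\gamma\}$ satisfies the same inequality, and $\partial\varphi_t\le\partial g_t$. Hence
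$$\big|R^n-\langle\varphi_t(X_t^n,U_t,h_t)\rangle\big|\le2\langle\bar e\rangle .$$
By Lemma 7.2 and (7.4),
$$\big|\langle\varphi_t(X_t^n,U_t,h_t)\rangle-\langle\hat\xi_t^n\cdot\varphi_t(\cdot,U_t,h_t)\rangle\big|\le K\sigma(1+\langle j\rangle).$$
By (7.3),
$$\big|\langle\hat\xi_t^n\cdot\varphi_t(\cdot,U_t,h_t)\rangle-\bar R^n\big|\le\langle\bar e\rangle+K\sigma .$$
Adding these estimates gives $|R^n-\bar R^n|\le K_1\Delta(1+R^n)$, for a constant $K_1$ of the same type as $K$.

Choose $\delta=\min\{p/\sqrt{32},\,1/(2K_1)\}$. Since $\bar R^n\le1/\gamma$, the last inequality forces $R^n\le1+2/\gamma$. With (7.8), this proves (5.2). Finally, (5.3) follows from Lemma 7.1(a). ∎

### 7.5. Proof of Theorem 5.2

We apply the monotonicity argument of [15] to the counterpart given by Theorem 5.1. Let $\phi$ be the state-action flow of any adapted policy started from $\mu_1$. Its state marginal at time $t+1$ is $\mathcal F_t$-measurable. The risk-neutral Bellman equations therefore telescope to
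$$\langle\phi\cdot C(\bar\xi)\rangle=H^{-1}\mu_1\cdot W_1^0+\langle\phi\cdot\Gamma^0\rangle,\qquad \langle\phi\cdot C(\xi^*)\rangle=H^{-1}\mu_1\cdot W_1^*+\langle\phi\cdot\Gamma^*\rangle,$$
where $W^*$ is the risk-neutral value along $\xi^*$. Use both identities with $\phi=\bar\psi$ and with $\phi=\psi^*$. By (5.4) and $\psi^*\cdot\Gamma^*=0$,
$$\alpha\langle\|\bar\xi-\xi^*\|^2\rangle+\langle\bar\psi\cdot\Gamma^*\rangle\le\langle(\bar\psi-\psi^*)\cdot\Gamma^0\rangle .$$

Let $\psi^{*n}$ be the flow of the equilibrium policy started at $x_1^n$, so that $\psi^*=\frac1N\sum_n\psi^{*n}$. Put $d_t=\frac1N\sum_n\|\bar\psi_t^n-\psi_t^{*n}\|$. Split the right-hand side by classes, and replace $\Gamma^0$ by $\Gamma^n\ge0$ using Lemma 7.1(a). With (5.2), this gives
$$\alpha\langle\|\bar\xi-\xi^*\|^2\rangle+\langle\bar\psi\cdot\Gamma^*\rangle\le R+K\Delta+2w\gamma^{-2}\langle d\rangle. \tag{7.9}$$
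Part (a) follows from $d_t\le1$ and (5.1).

For (b), let $f_t=\bar\psi_t\{(x,a):a\ne a_t^*(x)\}$. Assumption 3.2(ii) gives $d_t\le f_t+\theta d_{t-1}$, with $d_0=0$. Hence $\langle d\rangle\le\langle f\rangle/\gamma$. Strictness gives $\bar\psi_t\cdot\Gamma_t^*\ge\eta f_t$, so (7.9) implies
$$(\eta-2w\gamma^{-3})\langle f\rangle\le R+K\Delta .$$
The coefficient on the left is at least $\eta/2$. Since $\|\bar\psi_t-\psi_t^*\|\le d_t$, estimate (5.1) completes the proof. ∎

### 7.6. Proof of Theorem 6.1

We enforce a wasteful action with a tail test and promised continuation values, as in [1, 21]. Put $\eta=c\min\{1,\Delta\}$, where $c\le1$ is chosen below, and let $T_0=T-\lfloor T/8\rfloor$. Under action $a$, the next state is $1$ with probability $(1+a)/3$. The costs are
$$C_t(x,\xi,a)=\begin{cases}\eta a,&t\le T_0,\\ 0,&t=T_0+1,\\ \tfrac12\big(\xi(1)+(1-x)/N\big),&t\ge T_0+2.\end{cases}$$

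*Step 1: the final periods.* For $t\ge T_0+2$, a player pays $(1+k)/(2N)$, where $k$ is the number of other players in state $1$. Suppose that, from time $T_0+1$ on, everyone independently chooses action $1$ with a fixed probability $s$. Then all players are indifferent between their actions. Their value at time $T_0+1$ is $(T-T_0-1)r(s)$, where
$$r(s)=\rho\Big(\frac{1+\operatorname{Bin}(N-1,(1+s)/3)}{2N}\Big).$$
By (3.1), $r$ is continuous and $r(1)-r(0)\ge(1-w)(N-1)/(6N)\ge1/24$. Also $T-T_0-1\ge T/16$. By choosing $s$, we can therefore deliver any value in an interval $\mathcal I$ of length $B=T/384$.

*Step 2: the test.* Let $S\sim\operatorname{Bin}(N-1,2/3)$, with distribution function $F$. We claim that for each $\ell\in[1,N]$ there is an integer $k$ with
$$F(k)\ge e^{-2\ell},\qquad \mathbb P(S=k)\ge\tfrac14\sqrt{\ell/N}\,F(k). \tag{7.10}$$

Let $k_0$ be the largest integer with $F(k_0)\le e^{-2\ell}$, and $k_1$ the smallest with $F(k_1)\ge1/2$. Hoeffding's inequality gives $k_0\ge\mathbb ES-\sqrt{\ell N}-1$ and $k_1\le\mathbb ES+\sqrt N$. Thus $1\le k_1-k_0\le3\sqrt{\ell N}$, while $F(k_0)/F(k_1)\le e^{-\ell}$. Some $k\in(k_0,k_1]$ therefore satisfies
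$$F(k-1)/F(k)\le\exp\big(-\tfrac13\sqrt{\ell/N}\big)\le1-\tfrac14\sqrt{\ell/N}.$$
This proves (7.10).

Take $A=\max\{1,w^2T\}$ and $\ell=\min\{N,1+\frac14\log A\}$. Then
$$\frac{\eta^2NA}{\ell T}\le4c^2. \tag{7.11}$$
If $\ell=N$, this follows from $A\le T$. Otherwise it follows from $N\Delta^2A/T\le1+\log A\le4\ell$.

Let $E_{t+1}=\{N\mu_{t+1}(1)\le k\}$. When everyone plays $1$, this event has probability $q\le F(k)$. Set $\Lambda=6\eta/\mathbb P(S=k)$, and let $\rho_1$ be the risk of $\Lambda\mathbf 1_{E_{t+1}}$ in that case. By (7.10) and (7.11),
$$w\Lambda q\le48c,\qquad \Lambda^2\le2304e^4c^2T .$$
We fix the absolute constant $c$ so small that
$$T(\eta+w\Lambda q)\le B/8,\qquad T\Lambda^2\le\tfrac18(B/8)^2. \tag{7.12}$$

*Step 3: the equilibrium.* Let $z_1$ be the midpoint of $\mathcal I$. Call a period $t\le T_0$ *active* if $|z_t-z_1|\le B/4$. In an active period, everyone plays $1$ and
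$$z_{t+1}=z_t-\eta-\rho_1+\Lambda\mathbf 1_{E_{t+1}} .$$
In any other period $t\le T_0$, everyone plays $0$ and $z_{t+1}=z_t$. Each increment has modulus at most $\eta+\Lambda\le B/4$, so $z_t\in\mathcal I$ after every history. The final periods deliver $z_{T_0+1}$ as in Step 1. These policies depend only on $h_t$.

We check by backward induction that the prescribed actions are optimal and that $V_t^n=z_t$. This is clear in an inactive period. In an active period, action $1$ has score $z_t$. Action $0$ saves $\eta$. Under a monotone coupling, it also enlarges $E_{t+1}$ by an event of probability $\mathbb P(S=k)/3$. By (3.1), this costs at least
$$(1-w)\Lambda\,\mathbb P(S=k)/3\ge\eta .$$
The scenario is thus a Nash equilibrium.

In an active period, the drift of $z$ has modulus at most $\eta+w\Lambda q$, and its conditional variance is at most $\Lambda^2$. By (7.12) and the maximal inequality for martingales, all periods up to $T_0$ are active with probability at least $7/8$. Hence
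$$\frac1T\sum_{t\le T_0}\mathbb E\psi_t^N\{a=1\}\ge(7/8)^2\ge3/4 .$$

*Step 4: the mean field side.* For $t\le T_0$, neither $C_{t+1}$ nor $P_{t+1}$ depends on the player's state. In any mean field scenario, $W_{t+1}^n$ is therefore constant in the state, and $\Gamma_t^n(x,1)=\eta$. Consequently,
$$\frac1N\sum_n\bar R^n\ge\frac\eta T\sum_{t\le T_0}\mathbb E\bar\psi_t\{a=1\}\ge\eta\Big(\frac34-\langle\|\psi^N-\bar\psi\|\rangle\Big)\ge\frac\eta4 .\qquad∎$$

## Appendix A. Example: a public good game

Let $\mathbb X=\mathbb A=\{0,1\}$ and $T=\infty$. Under action $a$, the next state is $1$ with probability $(1+a)/3$. The cost is
$$C(x,\xi,a)=\eta a+\tfrac12\xi(0),\qquad\eta=\tfrac1{100}.$$
We call action $1$ working. Condition (5.4) holds with $\alpha=0$, and never working is an $\eta$-strict mean field equilibrium.

Apply Theorem 5.2(b) with $\gamma=1/2$. For fixed $\kappa$ and $0<w\le1/3200$, the frequency of work tends to zero, uniformly over Nash equilibria, when $N\to\infty$ and $\log H=o(N)$. Under risk neutrality this fails at polynomial horizons. The proof is a quantitative instance of the construction of Fudenberg, Levine and Maskin [8].

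**Proposition A.1.** *There is an absolute constant $K_0$ with the following property. If $w=0$, $N\ge18$ is even and $H\ge K_0N^4$, this game has a Nash equilibrium with $\langle\psi^N\{a=1\}\rangle=1/3$.*

*Proof.* We may assume $\beta\ge1/2$. Attribute the expected population cost of each period to the preceding one. Up to constants, player $n$ then has stage cost $\eta a^n-\beta\sum_ma^m/(6N)$. Her net cost of working lies in $(0,1)$.

Split the players into two equal groups. Consider the profiles in which nobody works, only the first group works, or only the second works. With $b=\beta/12>2\eta$, the costs of the two groups are
$$\phi^0=(0,0),\qquad \phi^1=(\eta-b,-b),\qquad \phi^2=(-b,\eta-b).$$
This triangle contains a disc of radius $2r$ around its centroid $o$, for an absolute constant $r>0$.

When one group works, put
$$\zeta=N\mu_{t+1}(1)-N/2,\qquad \zeta'=\tfrac92(\zeta^2-2N/9)-\tfrac32\zeta .$$
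Under every pure action profile, $\zeta$ has variance $2N/9$. Hence $\mathbb E\zeta'=0$ if nobody deviates or if one non-worker deviates, and $\mathbb E\zeta'=1$ if one worker deviates. Also $|\zeta'|\le7N^2$.

Start with the promise $z_1=o$. Given $z_t=o+se$, with $|e|=1$ and $0\le s\le r$, play a profile $\phi$ that maximizes $e\cdot\phi$. Update the promise by
$$z_{t+1}=z_t+\epsilon(z_t-\phi+Z),\qquad\epsilon=(1-\beta)/\beta=1/(H-1).$$
Here $Z=0$ for $\phi^0$, $Z=(1,-e_1/e_2)\zeta'$ for $\phi^1$, and $Z=(-e_2/e_1,1)\zeta'$ for $\phi^2$.

If $\phi^1$ is maximal, then $e_1\ge e_2$ and $(\eta-b)e_1\ge be_2$. These imply $|e_1|\le2|e_2|$. The case of $\phi^2$ is symmetric. In all cases, $|Z|\le21N^2$, $e\cdot Z=0$ and $e\cdot(z_t-\phi)\le-r$. It follows that
$$|z_{t+1}-o|^2\le s^2-2\epsilon sr+(22\epsilon N^2)^2\le r^2,$$
provided $K_0$ is large enough.

The promises are bounded and satisfy $z_t=(1-\beta)\phi+\beta\,\mathbb E_tz_{t+1}$. They are therefore the normalized continuation costs. The means of $\zeta'$ computed above show that no one-period deviation is profitable, so the scenario is a Nash equilibrium. Since $z_1$ is the centroid, each profile has discounted frequency $1/3$. The frequency of work is thus $1/3$. ∎

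## Appendix B. Technical results

**Lemma B.1.** *Let $r\ge0$.*

*(a) We have $I\le1$, $\ |I(q)-I(q')|\le I(|q-q'|)$, and $I(q)\le r\bar q+2e^{-r^2/16}\bar q^{3/4}$.*

*(b) For every $c\in\mathbb R$,*
$$J(Z)\le r\,\mathbb E|Z-c|+12e^{-r^2/16}\big(\mathbb E|Z-c|^2\big)^{1/2}.$$

*Proof.* The function $I$ is concave, symmetric about $1/2$, and zero at the endpoints, with $I(1/2)<1$. Subadditivity and symmetry give the second inequality in (a). For the third, write $\bar q=e^{-s^2/2}$, so that $I(q)=s\bar q$. The case $s\le r$ is immediate. If $s>r$, then
$$s\bar q=\bar q^{3/4}se^{-s^2/8}\le2e^{-r^2/16}\bar q^{3/4}.$$

For (b), integrate this inequality. Bound $\bar q$ by the upper tail of $Z$ to the right of $c$, and by the lower tail to the left. With $v^2=\mathbb E|Z-c|^2$, Chebyshev's inequality bounds the integral of $\bar q^{3/4}$ by $2\int_0^\infty\min\{1,v/s\}^{3/2}ds=6v$. ∎

In the next two lemmas, $U$ has $N-1$ independent coordinates in $\mathbb X$. Each coordinate takes every value with probability at least $p$.

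**Lemma B.2.** *(a) For every event $E$ determined by $U$ and every $z\in\mathbb X$,*
$$\frac1{N-1}\sum_m\big|\mathbb P(E\mid U_m=z)-\mathbb P(E)\big|\le\sigma I(\mathbb P(E)).$$

*(b) Suppose the law of $U_m$ depends on a parameter $u\in\mathbb X^{N-1}$ only through $u_m$. Let $Y\in\mathbb X$ be independent of $U$, with a law that does not depend on $u$. If $\Phi(u)$ is $\rho(f(Y,U))$ or $\mathbb Ef(Y,U)$, then*
$$\partial\Phi(u)\le K\sigma\sum_yJ(f(y,U)).$$

*Proof.* For suitable signs $\epsilon_m$, the left-hand side of (a) equals $\mathbb E[S\mathbf 1_E]$, where
$$S=\frac1{N-1}\sum_m\epsilon_m\Big(\frac{\mathbf 1_{\{U_m=z\}}}{\mathbb P(U_m=z)}-1\Big).$$
Hoeffding's lemma gives $\mathbb Ee^{sS}\le e^{s^2\sigma^2/2}$ for all real $s$. If $\mathbb P(E)>0$, Jensen's inequality gives
$$e^{s\mathbb E[S\mid E]}\le e^{s^2\sigma^2/2}/\mathbb P(E).$$
Optimizing over $s$ yields $|\mathbb E[S\mid E]|\le\sigma\sqrt{2\log(1/\mathbb P(E))}$. Since $\mathbb ES=0$, we may replace $E$ by its complement. This proves (a).

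For (b), changing $u_m$ replaces the law of $U$ by a mixture of the laws of $U^{m\to z}$, $z\in\mathbb X$. By (3.1) and convexity, $\Phi$ changes by at most
$$2\sum_{y,z}\mathsf d\big(f(y,U^{m\to z}),f(y,U)\big).$$
Average over $m$, apply (a) to the events $\{f(y,U)>s\}$, and integrate over $s$. ∎

**Lemma B.3.** *Let $F(u,\xi)$ take values in an interval of length $B$, and put $Z_y=F(U,\bar\delta_{y,U})$. For all $y,z\in\mathbb X$,*
$$\mathsf d(Z_y,Z_z)\le4\sigma J(Z_y)+\frac2p\,\mathbb E\,\partial F(U,\bar\delta_{z,U})+4\sigma Be^{-1/(64\sigma^2)},$$
*where $\partial$ acts on the first argument only.*

*Proof.* Let $m$ be a uniform index, independent of $U$. The proof rests on the identity
$$\bar\delta_{y,U^{m\to z}}=\bar\delta_{z,U^{m\to y}}=:\xi .$$
Let $q_0,q_1,q_2,q_3$ be the upper tail functions of
$$Z_y,\qquad F(U^{m\to z},\xi),\qquad F(U^{m\to y},\xi),\qquad Z_z .$$
By the identity and Lemma B.2(a),
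$$|q_0-q_1|\le\sigma I(q_0),\qquad |q_2-q_3|\le\sigma I(q_3).$$
Lemma B.1(a), with $r=1/(2\sigma)$, gives
$$\sigma I(q_3)\le\sigma I(q_0)+\tfrac12|q_0-q_3|+2\sigma e^{-1/(64\sigma^2)}.$$
Using the triangle inequality and rearranging, we obtain
$$|q_0-q_3|\le4\sigma I(q_0)+2|q_1-q_2|+4\sigma e^{-1/(64\sigma^2)}. \tag{B.1}$$

For fixed $m$, the law of $U^{m\to y}$ is the law of $U$ given $\{U_m=y\}$, an event of probability at least $p$. Therefore
$$\int|q_1-q_2|\le\mathbb E\big|F(U^{m\to z},\xi)-F(U^{m\to y},\xi)\big|\le\frac1p\,\mathbb E\,\partial F(U,\bar\delta_{z,U}).$$
Integrating (B.1) over the interval that contains the range of $F$ proves the lemma. ∎

## References

[1] D. Abreu, D. Pearce and E. Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica* 58, 1990.

[2] N. Al-Najjar and R. Smorodinsky. Pivotal players and the characterization of influence. *J. Econom. Theory* 92, 2000.

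[3] J. F. Bonnans, P. Lavigne and L. Pfeiffer. Discrete-time mean field games with risk-averse agents. *ESAIM Control Optim. Calc. Var.* 27, 2021.

[4] P. Cardaliaguet, F. Delarue, J.-M. Lasry and P.-L. Lions. *The Master Equation and the Convergence Problem in Mean Field Games.* Princeton University Press, 2019.

[5] P. Cardaliaguet and C. Rainer. An example of multiple mean field limits in ergodic differential games. arXiv:1907.09785.

[6] Z. Cheng and S. Jaimungal. Risk-averse mean field games: exploitability and non-asymptotic analysis. arXiv:2301.06930.

[7] J. Doncel, N. Gast and B. Gaujal. Discrete mean field games: existence of equilibria and convergence. arXiv:1909.01209.

[8] D. Fudenberg, D. Levine and E. Maskin. The folk theorem with imperfect public information. *Econometrica* 62, 1994.

[9] D. Fudenberg, D. Levine and W. Pesendorfer. When are nonanonymous players negligible? *J. Econom. Theory* 79, 1998.

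[10] E. Green. Noncooperative price taking in large dynamic markets. *J. Econom. Theory* 22, 1980.

[11] M. Huang, R. Malhamé and P. Caines. Large population stochastic dynamic games: closed-loop McKean–Vlasov systems and the Nash certainty equivalence principle. *Commun. Inf. Syst.* 6, 2006.

[12] M. İşeri and J. Zhang. Set values for mean field games. *Trans. Amer. Math. Soc.* 377, 2024.

[13] A. Kochov and Y. Song. Intertemporal hedging and trade in repeated games with recursive utility. *Econometrica* 91, 2023.

[14] D. Lacker. On the convergence of closed-loop Nash equilibria to the mean field game limit. *Ann. Appl. Probab.* 30, 2020.

[15] J.-M. Lasry and P.-L. Lions. Mean field games. *Jpn. J. Math.* 2, 2007.

[16] M. Pai, A. Roth and J. Ullman. An anti-folk theorem for large repeated games with imperfect monitoring. arXiv:1402.2801.

[17] A. Ruszczyński. Risk-averse dynamic programming for Markov decision processes. *Math. Program.* 125, 2010.

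[18] H. Sabourian. Anonymous repeated games with a large number of players and random outcomes. *J. Econom. Theory* 51, 1990.

[19] U. Segal and A. Spivak. First order versus second order risk aversion. *J. Econom. Theory* 51, 1990.

[20] T. Sugaya and A. Wolitzky. Monitoring versus discounting in repeated games. *Econometrica* 91, 2023.

[21] T. Sugaya and A. Wolitzky. Repeated games with many players. *Theoretical Economics*, forthcoming; version of April 2026.
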